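\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}_m}
\DeclareMathOperator{\diam}{diam}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Sharp Distribution-Free Rates for Learning\\ Finite-Energy Parameterizations of Motion Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how rough a homeomorphism $\gamma$ from a known manifold $S$ onto an unknown configuration manifold $Q$ can be if it is to be learned at a rate that does not depend on the sampling distribution. Sobolev energies at and just below the critical exponent are considered. For general mappings no such rate exists. For homeomorphisms the minimax rate is found up to constants. It is polynomial at the critical exponent, and weakening the energy by a power of a logarithm changes the polynomial order. The answer also depends on topology: energies that give a polynomial rate on every manifold not homeomorphic to a sphere give no rate on the sphere. The paper ends with examples that identify the best approximation order in a bound of Powell and Kurdila, and show that their estimator converges only logarithmically unless its partition is fitted to the data.
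\end{abstract}

\section{Introduction}

Low-dimensional models of motion are often built by estimating a mapping defined over a manifold. Error bounds for such estimates are derived in \cite{PK,koopman,FW}, and the underlying theory of distribution-free regression is developed in \cite{GKKW,binev}. Powell and Kurdila \cite{PK} represent an animal's configuration manifold $Q$ as the image of a known manifold $S$ under an unknown homeomorphism $\gamma$. They average $m$ samples over the $N$ cells of a partition of $S$. When the regressor lies in an approximation space $A^{r,2}(L^2_\mu)$, the mean squared error is $O(N^{-2r}+N\log N/m)$.\footnote{The bound is printed in \cite{PK} without the squares. We use the squared form, which is the one its argument and \cite{binev} support.} This hypothesis involves the unknown measure $\mu$, and the proof makes no use of injectivity. The authors also remark that it is unclear which notion of Sobolev smoothness suits mappings between $S$ and $Q$.

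A basic question is therefore how weak a Sobolev condition on $\gamma$ still yields a rate for \emph{every} $\mu$. Let $p=\dim S$. If $k$ derivatives are bounded in $L^q$ and $kq>p$, polynomial rates follow from the work of Birman and Solomjak \cite{BS}. If $kq=p$ and $q>1$, points have zero capacity, and general mappings admit no rate. Okuno and Imaizumi \cite{OI} ask whether invertibility improves minimax rates, and show that for planar bi-Lipschitz maps it does not. In geometric function theory, on the other hand, a maximum principle is known to give a logarithmic modulus of continuity at and slightly below the critical exponent \cite{manfredi,IKO,CC}. Goldstein, Haj\l asz and Pakzad \cite{GHP,GH} found that below this exponent the continuity of finite distortion maps can fail for spherical targets, although it holds for many others. These studies do not treat estimation, and a logarithmic modulus by itself gives only a logarithmic rate.

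We begin in Section \ref{sec:form} by defining a scale of energies at and below the critical exponent. The main result, Theorem \ref{th:main}, gives matching lower and upper bounds on the minimax squared error $\risk$ throughout this scale. For example, suppose that $p\ge2$, that $S$ is not homeomorphic to a sphere, and that $\int_S|\nabla\gamma|^p\log^{-a}(e+|\nabla\gamma|)$ is bounded. Then
\begin{equation*}
\risk\asymp
\begin{cases}
m^{-2r/(2r+1)},\ \ r=(1-a)/p, & 0\le a<1,\\
(\log m)^{-2/p}, & a=1,\\
1, & a>1.
\end{cases}
\end{equation*}
For $a<1$ these homeomorphisms are thus learned as fast as H\"older maps of order $1-a$, although they need not be H\"older continuous. On the sphere the rate for $a=0$ is the same, but $\risk\asymp1$ for every $a>0$. For critical energies of higher order, an exact logarithmic factor appears. Section \ref{sec:ex} gives examples and applies the results to the estimator of \cite{PK}. The main approximation inequality is proved in the Appendix.

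\section{Problem Formulation}\label{sec:form}

\subsection{Geometry of the Configuration Manifold}

Let $S$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $p\ge2$. Fix a smooth embedding $\gamma_0$ of $S$ in $X=\RR^d$, with image $Q_0$. We call a set $Q\subset X$ \emph{$K$-regular} if it lies in the ball $B(0,K)$ and has the following property. For each $z\in Q$ there is a $K$-bi-Lipschitz map $\theta$, with $\theta(0)=z$, from the open unit ball of $\RR^p$ onto a relatively open subset of $Q$ that contains $Q\cap B(z,1/K)$. Every smooth embedded copy of $S$ is $K$-regular for large $K$.

Below, $C$ and $c$ are positive constants that depend only on $S,\gamma_0,d,K$ and the data $k,\psi$ of the next subsection. The symbol $\asymp$ denotes equality up to such constants. Injectivity enters our upper bounds only through the following maximum principle.

\begin{lem}\label{lem:top}
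Let $\gamma$ be a homeomorphism of $S$ onto a $K$-regular set $Q$. Let $\Omega\subset S$ be a closed ball in a chart, and let $t=\diam\gamma(\partial\Omega)$. Then $\gamma(\Omega)$ or $\gamma(S\setminus\operatorname{int}\Omega)$ has diameter at most $Ct$. If $S$ is not homeomorphic to a sphere, then $\diam\gamma(\Omega)\le Ct$.
\end{lem}
\begin{proof}
Since $Q$ is bounded we may assume $t<1/(2K)$. Center $\theta$ at a point of $\gamma(\partial\Omega)$. The set $V=\theta(\{|y|\le Kt\})$ contains $\gamma(\partial\Omega)$ and has diameter at most $2K^2t$. Because $p\ge2$, the set $Q\setminus V$ is connected, so it lies on one side of $\gamma(\partial\Omega)$. The other side lies in $V$.

Suppose that $\gamma(S\setminus\operatorname{int}\Omega)\subset V$. Then $\theta^{-1}\circ\gamma$ carries $S\setminus\operatorname{int}\Omega$ onto a compact region of $\RR^p$ bounded by a bicollared sphere. Such a region is a closed ball by the generalized Schoenflies theorem \cite{brown}. Hence $S$ consists of two balls glued along their boundaries, and is homeomorphic to a sphere.
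\end{proof}

\subsection{Function Spaces and Energies}

Fix an integer $1\le k<p$, and let $q=p/k$ be the critical exponent. Let $\psi:\RR\to(0,1]$ be continuous and nonincreasing, with $\psi(u)=1$ for $u\le1$ and $\inf_u\psi(2u)/\psi(u)>0$. We define
\begin{equation*}
\Phi(t)=t^q\psi(\log t),\qquad
\mathcal E(\gamma)=\int_S\Phi\Big(\sum_{i=1}^k|\nabla^i\gamma|\Big),
\end{equation*}
where the integral is with respect to Riemannian volume. The choice $\psi\equiv1$ gives the critical Sobolev energy. The doubling condition implies $\psi(u)\le C(1+v)^C\psi(u+v)$ for $v\ge0$. Consequently $\Phi(2t)\le2^q\Phi(t)$, and for every $\sigma<q$,
\begin{equation}\label{eq:qi}
t^{-\sigma}\Phi(t)\le C_\sigma\, u^{-\sigma}\Phi(u)\qquad(0<t\le u).
\end{equation}
In particular, energies may be computed in charts at the cost of constant factors.

The admissible class $\Gamma$ consists of all homeomorphisms $\gamma$ of $S$ onto $K$-regular sets that have weak derivatives through order $k$ and satisfy $\mathcal E(\gamma)\le K$. We always take $K\ge K_0$, where $K_0$ is a sufficiently large constant depending on $S,\gamma_0,k,\psi$.

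For real $N\ge1$ set
\begin{gather}
\Psi(N)=\int_0^N\psi(u)\,du,\quad
\Lambda(N)=\big(1+(k-1)\log N\big)^{q-1},\notag\\
\eta(N)=\max_{1\le J\le N}\left(\frac{J\,\Lambda(N/J)}{N\,\Psi(J)}\right)^{1/q}.\label{eq:eta}
\end{gather}
The function $\eta$ is bounded and continuous, $\eta(1)=1$, and $N\eta(N)^q$ is nondecreasing. Taking $J=N$ and $J=1$ gives
\begin{equation}\label{eq:etalow}
\eta(N)^q\ge\max\{1/\Psi(N),\ \Lambda(N)/N\}.
\end{equation}
If $k=1$, concavity of $\Psi$ gives simply $\eta(N)=\Psi(N)^{-1/p}$.

\subsection{The Distribution-Free Learning Problem}

The samples $(s_i,x_i)$, $1\le i\le m$, with $m\ge2$, are drawn independently from a probability measure $\mu$ on $S\times X$. As in \cite{PK}, $\mu_S$ is its marginal on $S$, $L^2_\mu=L^2(\mu_S)$, and $\gamma_\mu(s)=\int x\,\mu(dx|s)$ is the regressor. We call $\mu$ admissible if $|x|\le2K$ almost surely and $\gamma_\mu$ has a version in $\Gamma$. Nothing is assumed about $\mu_S$. The minimax risk is
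\begin{equation*}
\risk=\inf_{\hat\gamma}\ \sup_{\mu\text{ admissible}}\EE\|\hat\gamma-\gamma_\mu\|_{L^2_\mu}^2,
\end{equation*}
where the infimum is over all estimators.

\subsection{Approximant Spaces}

Let $I_1=[0,1/2)^p$. Fix finitely many smooth charts $\varphi:\RR^p\to S$ such that the sets $\varphi(I_1)$ cover $S$. A \emph{ring} is a set $I\setminus I'$, where $I\subseteq I_1$ is a half-open dyadic cube and $I'$ is empty, a point, or a smaller dyadic cube in $I$. We approximate by polynomials on rings. Partitions of this kind are used in \cite{CDPX}, and we need the following version.

\begin{lem}\label{lem:ring}
Let $\nu$ be a Borel measure on $I_1$ of mass at most one, and let $N\ge1$. Then $I_1$ can be partitioned into at most $C_0N$ rings and single points, where $C_0=3(2^p+1)$, so that each ring has mass at most $1/N$.
\end{lem}
\begin{proof}
Call a dyadic cube heavy if its mass exceeds $1/N$. We may assume that $I_1$ is heavy. Starting from $I_1$, process a heavy cube $I$ as follows. Its heavy subcubes $I'$ with $\nu(I\setminus I')\le1/N$ form a chain that begins with $I$. If the chain is infinite, it decreases to an atom $y$, and we output $I\setminus\{y\}$ and $\{y\}$. Otherwise let $I'$ be its last member. We output $I\setminus I'$ and the children of $I'$ that are not heavy, and we process the heavy children.

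The processed cubes form a tree in which $\nu(I\setminus I'')>1/N$ whenever $I''$ succeeds $I$. The tree is therefore finite, and has at most $N$ nodes with exactly one successor. Its leaves are disjoint and heavy, so it has at most $N$ leaves and at most $N$ branching nodes. Each node outputs at most $2^p+1$ sets.
\end{proof}

Write $E(f,R)=\inf_P\sup_R|f-P|$, where $P$ ranges over $X$-valued polynomials of degree less than $k$. The next lemma is the main analytic step. It bounds the uniform error on a ring by an additive set function, however small or thick the ring may be.

\begin{lem}\label{lem:key}
Suppose that $S$ is not homeomorphic to a sphere, or that $\inf\psi>0$. Let $\gamma\in\Gamma$ and $f=\gamma\circ\varphi$. There is a measure $\lambda$ on $I_1$, of mass at most $C$, such that for all rings $R$ and all $N\ge1$,
\begin{equation}\label{eq:key}
E(f,R)\le C\eta(N)\big(1+N\lambda(R)\big)^{1/q}.
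\end{equation}
\end{lem}
The proof is given in the Appendix.

\subsection{Empirical Risk Minimization and the Minimax Rate}

We use two results on empirical processes. A real function class $F$ \emph{$t$-shatters} a finite set if there is a function $\zeta$ such that, for every subset, some $f\in F$ satisfies $f\ge\zeta+t$ on the subset and $f\le\zeta$ on the remaining points. Let $v(F,t)$ be the largest size of such a set. Rudelson and Vershynin \cite[Sec.~6]{RV} prove that
\begin{equation}\label{eq:RV}
\begin{aligned}
&v(F,tu)\le v_0/u\ \text{ for all }u\ge1\\
&\qquad\Longrightarrow\quad \log\mathcal N(F,Ct)\le Cv_0.
\end{aligned}
\end{equation}
Here $\mathcal N(F,t)$ is the supremum of the $L^2(\nu)$ covering numbers at radius $t$ over finitely supported probability measures $\nu$. Next, let $\|\cdot\|_m$ be the empirical $L^2$ norm. If $F$ is bounded by $2K$, then \cite[Thm.~11.2]{GKKW} gives
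\begin{equation}\label{eq:ratio}
\begin{aligned}
&\text{Prob}\big(\exists f\in F:\ \|f\|_{L^2_\mu}>2\|f\|_m+t\big)\\
&\qquad\le3\,\mathcal N(F,ct)\,e^{-cmt^2}.
\end{aligned}
\end{equation}
We can now state the main result.

\begin{thm}\label{th:main}
If $S$ is not homeomorphic to a sphere, or if $\inf\psi>0$, then
\begin{equation}\label{eq:main}
\risk\asymp\min_{N\ge1}\Big\{\eta(N)^2+\frac Nm\Big\},
\end{equation}
and the rate is attained by an estimator with values in $\Gamma$. If $S$ is diffeomorphic to the standard sphere and $\inf\psi=0$, then $\risk\asymp1$. Both lower bounds hold even if $\mu_S$ and $Q=Q_0$ are known and $\gamma$ is a smooth diffeomorphism.
\end{thm}

\begin{proof}
\emph{Step 1: entropy.} Assume the hypothesis of Lemma \ref{lem:key}. Fix a chart and a coordinate of $X$. Let $F$ consist of that coordinate of the maps $\gamma\circ\varphi$, $\gamma\in\Gamma$, restricted to $I_1$. Let $\ell$ be the dimension of the space of real polynomials of degree less than $k$, and put $B=2C_0\ell$.

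Suppose that $F$ $t$-shatters $n\ge B$ points. Apply Lemma \ref{lem:ring} to the uniform measure on these points, with parameter $n/B$. The cells holding at most $\ell$ points account for at most $n/2$ points. Every other cell is a ring holding at most $B$ points. Hence at least $n/(2B)$ rings hold more than $\ell$ points each.

On the points of each such ring choose weights $\alpha_y$ that annihilate the polynomials and satisfy $\sum|\alpha_y|=1$. Changing their sign if necessary, assume $\sum\alpha_y(\zeta(y)+t/2)\ge0$. Choose $f\in F$ with $f\ge\zeta+t$ where $\alpha_y>0$ and $f\le\zeta$ at the other points. Then $\sum\alpha_yf(y)\ge t/2$ on each of these rings. So for a single $\gamma\in\Gamma$ we have $E(\gamma\circ\varphi,R)\ge t/2$ on all of them. If $t\ge C_1\eta(N)$ with $C_1$ large, (\ref{eq:key}) forces $\lambda(R)\ge1/N$ for each of these disjoint rings. Thus
\begin{equation*}
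v(F,C_1\eta(N))\le CN\qquad(N\ge1).
\end{equation*}

For $1\le u\le N$ we have $\eta(N/u)\le u\eta(N)$, and therefore $v(F,C_1u\eta(N))\le CN/u$. For $u>N$ we have $u\eta(N)\ge1$, so this dimension vanishes once $C_1>2K$. Applying (\ref{eq:RV}) to each chart and coordinate yields
\begin{equation}\label{eq:entropy}
\log\mathcal N(\Gamma,C\eta(N))\le CN.
\end{equation}

\emph{Step 2: the upper bound.} Given $s_1,\dots,s_m$, choose a $C\eta(N)$-net of $\Gamma$ for $\|\cdot\|_m$ with at most $e^{CN}$ elements. It can be chosen measurably from a countable uniformly dense subset of $\Gamma$. Let $\hat\gamma$ minimize $\frac1m\sum_i|x_i-\gamma(s_i)|^2$ over the net. Let $\gamma_*$ be a net element nearest to $\gamma_\mu$, and let $\xi_i=x_i-\gamma_\mu(s_i)$. Then
\begin{equation*}
\|\hat\gamma-\gamma_\mu\|_m^2\le\|\gamma_*-\gamma_\mu\|_m^2+2Z\|\hat\gamma-\gamma_*\|_m,
\end{equation*}
where $Z$ is the maximum of $|\langle\xi,\gamma-\gamma_*\rangle_m|/\|\gamma-\gamma_*\|_m$ over the net, with $0/0=0$. Conditionally on the $s_i$, Hoeffding's inequality and a union bound give $\EE Z^2\le CN/m$. Hence
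\begin{equation*}
\EE\|\hat\gamma-\gamma_\mu\|_m^2\le C\big(\eta(N)^2+N/m\big).
\end{equation*}
Apply (\ref{eq:ratio}) to the functions $|\gamma-\gamma_\mu|$, $\gamma\in\Gamma$. By (\ref{eq:entropy}), its right side is at most $3e^{-cmt^2}$ once $t^2\ge C(\eta(N)^2+N/m)$. Integrating in $t$ proves the upper bound in (\ref{eq:main}).

\emph{Step 3: reduction of the lower bounds.} Let $0<\epsilon\le1/2$. An \emph{$(n,\epsilon)$-cube} consists of $n$ distinct points $s^i\in S$ and pairs $x^i_0,x^i_1\in X$ with $\epsilon\le|x^i_0-x^i_1|\le2\epsilon$, such that each of the $2^n$ choices of values at these points is taken by a member of $\Gamma$.

Given a cube, let $\mu_S$ be uniform on its points. At $s^i$, let $x$ be the midpoint of the pair plus or minus the unit vector along $x^i_1-x^i_0$. The probabilities $\frac12\pm\frac14|x^i_0-x^i_1|$ produce either prescribed mean, and all the resulting measures are admissible. Changing one choice gives a Kullback--Leibler divergence of at most $Cm\epsilon^2/n$ between the laws of the sample. Assouad's lemma \cite[Thm.~2.12]{tsybakov} therefore gives
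\begin{equation}\label{eq:assouad}
\risk\ge c\epsilon^2\quad\text{whenever }\epsilon^2\le n/m.
\end{equation}

\emph{Step 4: cubes on an arbitrary $S$.} We construct cubes with at least $N$ points for every $\epsilon\le c\eta(N)$. The constants in this step do not depend on $K$. Let $J$ attain the maximum in (\ref{eq:eta}), and put $J'=\lceil J\rceil$ and $n=\lceil N/J\rceil$. We place $n$ bumps in each of $J'$ nested annuli, and then stretch all the annuli outward.

Fix a smooth radial function $0\le\chi\le1$ that equals one for $|y|\le1/2$ and zero for $|y|\ge1$. Choose $n$ disjoint balls $B(z_i,h)$, with $h=cn^{-1/p}$, inside $B_*=B(\frac34\mathbf e_2,\frac18)$. For $\omega\in[0,1]^n$ define
\begin{gather*}
T=1+\Big\lfloor\tfrac{k-1}{p}\log_2n\Big\rfloor,\qquad
\kappa=c_1(T^{q-1}/n)^{1/q},\\
\phi(y)=\frac1T\sum_{l=0}^{T-1}\chi(y/h_l),\qquad h_l=2^{-l}h,\\
u_\omega(y)=y+\kappa\sum_{i=1}^n\omega_i\,\phi(y-z_i)\,\mathbf e_1.
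\end{gather*}
The derivatives of $\phi$ vanish off the shells $h_l/2<|y|<h_l$, and $|D^i\phi|\le CT^{-1}h_l^{-i}$ on the $l$th shell for $1\le i\le k$. Since $h_l\ge cn^{-k/p}=cn^{-1/q}$, we have $\kappa|D\phi|\le1/2$ for small $c_1$. Thus $u_\omega$ is a diffeomorphism that is the identity outside $B_*$.

Let $W=1+(\kappa/T)h_l^{-k}$ on the $l$th shell about each $z_i$, and let $W=1$ elsewhere. Because $\kappa/T\le1$, any product of derivatives of $u_\omega$ of total order at most $k$ is bounded by $CW$. Because $kq=p$,
\begin{equation}\label{eq:W}
\int_{|y|<1}W^q\le C(1+n\kappa^qT^{1-q}),
\end{equation}
and the right side is bounded by the choice of $\kappa$.

For $1\le j\le J'$ choose $\omega^j\in[0,1]^n$. Set $U(y)=2^{-j}u_{\omega^j}(2^jy)$ on $A_j=\{2^{-j-1}<|y|<2^{-j}\}$, and $U(y)=y$ elsewhere. With $\rho=2^{-J'-1}$ and $w=c_2\Psi(J)^{-1/q}$, let
\begin{equation}\label{eq:b}
b(y)=y+w\chi(y)\frac{y}{\sqrt{\rho^2+|y|^2}}.
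\end{equation}
For small $c_2$ the radial profile of $b$ has positive derivative, so $b$ is a diffeomorphism. Write $f_0=\gamma_0\circ\varphi$. Define $\gamma$ by $f=f_0\circ b\circ U$ in the chart and by $\gamma_0$ outside it. This is a smooth diffeomorphism of $S$ onto $Q_0$.

We check its energy. Put $w_j=w+2^{-j/2}$. On $1/2<|y|<1$, the derivatives of $y\mapsto f_0(b(2^{-j}y))$ of orders $1,\dots,k$ are at most $Cw_j$. The chain rule gives
\begin{equation*}
\sum_{i=1}^k|D^if(y)|\le Cw_j2^{jk}W(2^jy)\qquad(y\in A_j).
\end{equation*}
Since $w_j2^{jk}W\ge2^{j/2}$, the weight in $\Phi$ at this value is at most $C\psi(j)$. By (\ref{eq:qi}) and (\ref{eq:W}), the annulus $A_j$ contributes at most $Cw_j^q\psi(j)$. The ball $|y|\le\rho$ obeys the same bound with $j=J'$, and on the rest of $S$ the derivatives are bounded. Therefore $\mathcal E(\gamma)\le C(1+w^q\Psi(J'))\le C$, and $\gamma\in\Gamma$ when $K_0$ is large.

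The value of $f$ at $2^{-j}z_i$ is $f_0(b(2^{-j}(z_i+\kappa\omega^j_i\mathbf e_1)))$, which depends only on $\omega^j_i$. As $\omega^j_i$ goes from $0$ to $1$, the direction of $z_i+\kappa\omega^j_i\mathbf e_1$ turns by at least $c\kappa$. The map $b$ preserves directions, and $|b|\ge w/\sqrt2$ on $A_j$. Since $f_0$ is bi-Lipschitz on the unit ball, the value moves by at least $cw\kappa\ge c\eta(N)$. By continuity we can stop at any smaller distance $\epsilon$. This gives the required cubes, with $nJ'\ge N$ points.

Choose $N$ with $\eta(N)^2=N/m$, and let $\epsilon$ be a small multiple of $\eta(N)$. Then (\ref{eq:assouad}) proves the lower bound in (\ref{eq:main}).

\emph{Step 5: the sphere.} Let $S=\RR^p\cup\{\infty\}$ and $\inf\psi=0$. We use the fact, exploited in \cite{GHP,GH}, that concentrating a map of the sphere makes a subcritical energy small. Fix a small $\epsilon$. For any $n$, choose $2n$ distinct points of $Q_0$, in pairs at distances between $\epsilon$ and $2\epsilon$. Since $p\ge2$, diffeomorphisms act transitively on $n$-tuples of distinct points. So $2^n$ smooth diffeomorphisms $f:S\to Q_0$ realize all choices of values at $n$ fixed points.

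Replace each $f$ by $f(\tau\,\cdot)$, and move the $n$ points accordingly. In this paragraph constants may depend on $f$. On $|y|\ge1$, the derivatives of $f(\tau\,\cdot)$ in the coordinate $y/|y|^2$ are $O(1/\tau)$. Smoothness at infinity gives $|D^if(y)|\le C(1+|y|)^{-i-1}$. Hence on $|y|\le1$ the derivatives of $f(\tau\,\cdot)$ of orders $1,\dots,k$ are at most $C\tau^k(1+\tau|y|)^{-k-1}$. The energy of this part is at most
\begin{equation*}
C\int_{\RR^p}(1+|y|)^{-p-q}\,\psi\Big(\log\frac{\tau^k}{(1+|y|)^{k+1}}\Big)dy,
\end{equation*}
which tends to zero as $\tau\to\infty$ by dominated convergence. For large $\tau$, all $2^n$ maps lie in $\Gamma$.

Taking $n=m$ in (\ref{eq:assouad}) gives $\risk\ge c$. The bound $\risk\le C$ is trivial.
\end{proof}

\section{Examples and Consequences}\label{sec:ex}

\subsection{Logarithmic Energies}

If $S$ is not homeomorphic to a sphere, Theorem \ref{th:main} shows that $\risk\to0$ exactly when $\int^\infty\psi=\infty$. For $k=1$ this is the divergence condition of \cite{GH}. Take $\psi(u)=u^{-a}$ for $u\ge1$. Then $\eta(N)^q$ is of order $\Lambda(N)/N$, $N^{a-1}$, $1/\log(eN)$ or $1$ according as $a=0$, $0<a<1$, $a=1$ or $a>1$. With $r=k(1-a)/p$, the order of $\risk$ is as follows.
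\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & $S$ not a sphere & sphere\\\hline
$a=0$, $k=1$ & $m^{-\frac{2r}{2r+1}}$ & same\\
$a=0$, $k\ge2$ & $\big((\log m)^{q-1}/m\big)^{\frac{2r}{2r+1}}$ & same\\
$0<a<1$ & $m^{-\frac{2r}{2r+1}}$ & $1$\\
$a=1$ & $(\log m)^{-2k/p}$ & $1$\\
$a>1$ & $1$ & $1$
\end{tabular}
\end{center}
For surfaces, bounded Dirichlet energy gives the rate $m^{-1/2}$. With $a=1/2$ the rate is $m^{-1/3}$ on the torus, and there is no rate on the sphere. A power $t^{q'}$ with $q'<q$ is at most $C(1+\Phi(t))$ when $a=2$, so subcritical Sobolev energies give no rate on any $S$.

\subsection{The Role of Injectivity}

If $\Gamma$ is enlarged to contain all smooth maps $S\to Q_0$ of energy at most $K$, then $\risk\asymp1$ for every $S$ and $\psi$. Indeed, consider $f_0\circ u_\omega$ from Step 4, but keep $\kappa$ equal to a small constant and choose $T$ with $T^{q-1}\ge n$. The energy is bounded by (\ref{eq:W}), and we obtain $(n,\epsilon)$-cubes for a fixed $\epsilon$ and every $n$. All the decaying rates in the table are therefore due to injectivity.

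\subsection{The Partition Estimator}

For a finite measurable partition $\mathcal S$ of $S$, let $\Pi_{\mathcal S}$ be the $L^2_\mu$ projection onto functions that are constant on its cells. The estimator $\gamma_{\mathcal S,m}$ of \cite{PK} averages the $x_i$ over each cell. We set it to zero on cells without samples. Given $n_R\ge1$ samples in a cell $R$, the average has mean $\Pi_{\mathcal S}\gamma_\mu$ and variance at most $C/n_R$. Since $\mu_S(R)\,\EE(1+n_R)^{-1}\le1/m$, we have the standard bound
\begin{equation}\label{eq:part}
\EE\|\gamma_\mu-\gamma_{\mathcal S,m}\|^2_{L^2_\mu}
\le\|\gamma_\mu-\Pi_{\mathcal S}\gamma_\mu\|^2_{L^2_\mu}+C\frac{\#\mathcal S}{m}.
\end{equation}
For nested partitions $\mathcal S_n$, the space $A^{r,2}(L^2_\mu)$ consists of the functions whose projection error is $O((\#\mathcal S_n)^{-r})$.

\begin{thm}\label{th:part}
Let $k=1$, let $\psi(u)=u^{-a}$ for $u\ge1$ with $0\le a<1$, and put $r=(1-a)/p$. If $a>0$, assume that $S$ is not homeomorphic to a sphere.

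(i) For every $\mu_S$ there are nested partitions with $\#\mathcal S_n\le C2^n$ and $\|\gamma-\Pi_{\mathcal S_n}\gamma\|_{L^2_\mu}\le C2^{-nr}$ for all $\gamma\in\Gamma$. Thus $\Gamma$ is bounded in $(A^{r,2}(L^2_\mu))^d$, uniformly in $\mu$. The first assertion fails for every larger $r$.

(ii) If the partition is computed from half of the samples, cell averages of the other half attain the minimax rate $m^{-2r/(2r+1)}$.

(iii) For any partition chosen without knowledge of $\mu_S$ or the samples, the worst-case risk of $\gamma_{\mathcal S,m}$ is at least $c(\log m)^{-2r}$.
\end{thm}
\begin{proof}
Split $S$ into finitely many Borel pieces, each inside one set $\varphi(I_1)$, and apply Lemma \ref{lem:ring} to the restriction $\nu$ of $\mu_S$ to each piece. For at most $CN$ disjoint rings of mass at most $C/N$, Lemma \ref{lem:key} gives
\begin{equation}\label{eq:sum}
\sum_R\nu(R)E(f,R)^p\le C\eta(N)^p\le CN^{-rp}.
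\end{equation}
Single points contribute no error. Since $p\ge2$, the $L^2_\mu$ projection error is at most $CN^{-r}$. Let $\mathcal S_n$ be the common refinement of the partitions for $N=1,2,\dots,2^n$. On each piece it is generated by at most $C2^n$ cubes and points, any two of which are nested or disjoint. It therefore has at most $C2^n$ cells. A larger exponent would, through (\ref{eq:part}), contradict Theorem \ref{th:main} with $\mu_S$ known. This proves (i).

For (ii), apply Lemma \ref{lem:ring} to the empirical measure of the first half, with $N=m^{1/(2r+1)}$. Rings form a class of finite VC dimension. By the relative Vapnik--Chervonenkis inequality, with probability at least $1-1/m$ the true mass of every ring is at most twice its empirical mass plus $C\log m/m$. The chosen rings then have mass at most $C/N$, and (\ref{eq:sum}) and (\ref{eq:part}) apply. The exceptional event adds $O(1/m)$.

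For (iii), use noiseless samples. If $\#\mathcal S\ge2m$, let $\mu_S$ be uniform on $2m$ points in distinct cells. At least half of them are unsampled, so the risk is bounded below for $\gamma_0$ or for its translate by a unit vector. If $\#\mathcal S<2m$, take $2m$ points with spacing $1/(4m)$ on a segment in a chart. Two of them share a cell. Center the map (\ref{eq:b}) at one of the two, with $J=\log_2(4m)$. By Step 4, $f_0\circ b$ defines a member of $\Gamma$. Its values at the two points differ by at least $cw\asymp(\log m)^{-r}$. Taking $\mu_S$ uniform on these two points completes the proof.
\end{proof}

\section{Conclusions}

This study has found the distribution-free minimax rate for homeomorphisms whose energy is at or just below the critical Sobolev exponent. In this range the homeomorphism assumption of \cite{PK} is what makes uniform learning possible. For first-order logarithmic energies it implies the approximation hypothesis of that paper for every sampling measure, with a sharp order and a partition that must depend on the measure. We have not treated fractional orders of smoothness, or the upper bound on exotic spheres when $\inf\psi=0$. For $k\ge2$ no efficient algorithm is claimed.

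\section*{Appendix}

We prove Lemma \ref{lem:key}. The argument combines the classical choice of good spheres \cite{manfredi,IKO} with maximal function bounds for local polynomial approximation \cite{DS}. Splitting a chain of scales at logarithmic depth is modeled on the Brezis--Wainger inequality \cite{BW}. Here Lemma \ref{lem:top} replaces the stronger norm that that inequality requires.

\subsection{Local Polynomials}

For a dyadic cube $I\subseteq I_1$ of side $2^{-j}$, let $B_I$ be the concentric ball of radius $2\sqrt p\,2^{-j}$. Then $I\subset\frac14\overline{B_I}$, and $B_{I'}\subset\frac58B_I$ for each child $I'$. Let $G=|D^kf|$ on $B_{I_1}$ and $G=0$ elsewhere. Fix $\sigma$ with $(p-1)/k<\sigma<q$, so that $\sigma>1$. We have $\int\Phi(G)\le C$, and so $\int G^\sigma\le C$ by (\ref{eq:qi}). Put
\begin{equation*}
\delta_I=2^{-jk}\Big(\frac1{|B_I|}\int_{B_I}G^\sigma\Big)^{1/\sigma}.
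\end{equation*}

By the Poincar\'e inequality there is a polynomial $P_I$ of degree less than $k$ such that $f-P_I$, rescaled from $B_I$ to the unit ball, has $W^{k,\sigma}$ norm at most $C\delta_I$. Since $k\sigma>p-1$, Fubini's theorem and the Sobolev embedding on spheres give a closed concentric ball $\Omega_I$, with $\frac34B_I\subset\Omega_I\subset B_I$, for which
\begin{equation}\label{eq:sphere}
\sup_{\partial\Omega_I}|f-P_I|\le C\delta_I.
\end{equation}
Let $o_I=\diam P_I(B_I)$ and $\Delta_I=\diam f(\Omega_I)$. Equivalence of norms on polynomials gives, for each child $I'$,
\begin{equation}\label{eq:step}
\sup_{B_I}|P_{I'}-P_I|\le C\delta_I,\qquad o_I\le C(\Delta_I+\delta_I).
\end{equation}

\subsection{The Measure $\lambda$}

Let $g=(\mathcal M G^\sigma)^{1/\sigma}$, where $\mathcal M$ is the uncentered maximal operator over balls. Define $d\lambda=\Phi(g)\,dy$ on $I_1$. The weak type inequality gives
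\begin{equation*}
\int\Phi(g)\le C\sum_{i\in\mathbb Z}\frac{\Phi(2^i)}{2^{i\sigma}}\int_{G>c2^i}G^\sigma\le C\int\Phi(G)\le C.
\end{equation*}
The sum was bounded by using (\ref{eq:qi}) with an exponent strictly between $\sigma$ and $q$.

Let $R=I\setminus I'$ be a ring, with $I$ of side $2^{-j_0}$, and let $y\in R$. For $j\ge1$ let $I_j$ be the dyadic cube of side $2^{-j}$ that contains $y$. We abbreviate the subscript $I_j$ to $j$. Note that $P_{j_0}=P_I$ does not depend on $y$.

For $j\ge j_0$, the hole $I'$ meets at most one child of $I_j$, because $I_j\not\subset I'$. As there are at least four children, some child $H_j$ avoids both $I'$ and $y$. The sets $H_j$ are disjoint subsets of $R$. On $H_j$ we have $g\ge2^{jk}\delta_j$. Also $2^{jk}\delta_j\le C2^{jp}$, so the doubling of $\psi$ gives
\begin{equation*}
\lambda(H_j)\ge c2^{-jp}\Phi(2^{jk}\delta_j)\ge c\,\psi(j)\delta_j^q.
\end{equation*}
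Summing, we obtain
\begin{equation}\label{eq:chain}
\sum_{j\ge j_0}\psi(j)\delta_j^q\le C\lambda(R).
\end{equation}

Put $t_j=o_j+\delta_j$. By (\ref{eq:sphere}), $f(\partial\Omega_j)$ lies within $Ct_j$ of $P_j(y)$. For $i\le j$, the oscillation of a polynomial of degree less than $k$ on $B_j$ is at most $C2^{i-j}$ times its oscillation on $B_i$. Telescoping with (\ref{eq:step}) therefore gives, for $j\ge j_0$,
\begin{gather}
t_j\le C2^{j_0-j}o_{j_0}+C\sum_{i=j_0}^j2^{i-j}\delta_i,\label{eq:t}\\
|P_j(y)-P_{j_0}(y)|\le C\sum_{i=j_0}^j\delta_i.\label{eq:tel}
\end{gather}

\subsection{Manifolds Other Than Spheres}

Here Lemma \ref{lem:top} gives $\Delta_j\le Ct_j$. First apply (\ref{eq:chain}) and (\ref{eq:t}) to the ring $I_1$, for which $o_1\le C$. Since $\psi$ is nonincreasing, Jensen's inequality yields
\begin{equation*}
\sum_{j\ge1}\psi(j)\Delta_j^q\le C+C\sum_{j\ge1}\sum_{i\le j}2^{i-j}\psi(i)\delta_i^q\le C.
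\end{equation*}
The balls $\Omega_j$ are nested, so $\Delta_j$ is nonincreasing. Hence
\begin{equation}\label{eq:mod}
\Delta_j^q\le C/\Psi(j).
\end{equation}

Return to a general ring $R$. If $\Psi(j_0)\ge\Psi(N)/2$, then (\ref{eq:mod}) and (\ref{eq:etalow}) show that a constant approximates $f$ on $R$ to within $C\eta(N)$. Assume from now on that $\Psi(j_0)<\Psi(N)/2$. For any $L\ge j_0$ we have $|f(y)-P_L(y)|\le\Delta_L+Ct_L\le Ct_L$. By (\ref{eq:t}) and (\ref{eq:tel}),
\begin{equation}\label{eq:master}
|f(y)-P_{j_0}(y)|\le C\sum_{j=j_0}^L\delta_j+C2^{j_0-L}o_{j_0}.
\end{equation}

Let $M\ge1$ be the least integer with $2^{M+1}\Psi(j_0+M)\ge\Psi(N)$, and put $l=j_0+M-1$. Then $2^M\Psi(l)<\Psi(N)$. In particular $l<N$, and
\begin{equation*}
N\psi(l)\ge\Psi(N)-\Psi(l)\ge\Psi(N)/2.
\end{equation*}
The number $J=\Psi(l)/\psi(l)$ therefore satisfies $l\le J\le2^{1-M}N$. Moreover $\Psi(J)\le\Psi(l)+J\psi(l)=2\Psi(l)$. Using this $J$ in (\ref{eq:eta}) gives
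\begin{equation}\label{eq:choice}
\Lambda(2^{M-1})/\psi(l)\le2N\eta(N)^q.
\end{equation}

If $k=1$, then $o_{j_0}=0$, and we take $L=j_0$ in (\ref{eq:master}). By (\ref{eq:chain}) and (\ref{eq:choice}), $\delta_{j_0}^q\le C\lambda(R)/\psi(l)\le C\eta(N)^qN\lambda(R)$. This proves (\ref{eq:key}).

If $k\ge2$, take $L=j_0+M$. Then $(M+1)^{q-1}\le C\Lambda(2^{M-1})$ and $\psi(L)\ge c\psi(l)$. H\"older's inequality, (\ref{eq:chain}) and (\ref{eq:choice}) give
\begin{equation*}
\Big(\sum_{j=j_0}^L\delta_j\Big)^q\le C\frac{(M+1)^{q-1}}{\psi(L)}\lambda(R)\le C\eta(N)^qN\lambda(R).
\end{equation*}
By (\ref{eq:step}) it remains to bound $2^{-M}\Delta_{j_0}$. Concavity gives $\Psi(L)\le(M+1)\Psi(j_0)$. Thus (\ref{eq:mod}), the choice of $M$, and $q>1$ imply
\begin{equation*}
(2^{-M}\Delta_{j_0})^q\le C\frac{(M+1)2^{(1-q)M}}{\Psi(N)}\le C\eta(N)^q.
\end{equation*}
This again proves (\ref{eq:key}).

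\subsection{Critical Energy on an Arbitrary Manifold}

Suppose that $\inf\psi>0$. The small side in Lemma \ref{lem:top} may now be the exterior. Call $j$ \emph{inner} if $\Delta_j\le C\diam f(\partial\Omega_j)$, with the constant of that lemma. Fix $L\ge j_0$, put $t^*=\sup_{j\ge L}t_j$, and choose points $y_j\in\partial\Omega_j$. We claim that
\begin{equation}\label{eq:bubble}
|f(y)-f(y_L)|\le Ct^*.
\end{equation}
If $j\ge L$ is not inner, then $|f(y_j)-f(y_L)|\le Ct^*$, since neither point lies in the interior of $\Omega_j$. If no $j\ge L$ is inner, the claim follows because $y_j\to y$. Otherwise let $j\ge L$ be the first inner index, so that $|f(y)-f(y_j)|\le Ct^*$. If $j=L$ we are done. If $j>L$, then $|f(y_{j-1})-f(y_L)|\le Ct^*$, while (\ref{eq:sphere}) and (\ref{eq:step}) give $|f(y_j)-f(y_{j-1})|\le Ct^*$. This proves (\ref{eq:bubble}).

In the present case (\ref{eq:chain}) reads $\sum_{j\ge j_0}\delta_j^q\le C\lambda(R)$. With $L=j_0+M$, we deduce from (\ref{eq:t}), (\ref{eq:tel}) and (\ref{eq:bubble}) that
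\begin{equation*}
|f(y)-P_{j_0}(y)|\le C(M+1)^{1-1/q}\lambda(R)^{1/q}+C2^{-M}o_{j_0}.
\end{equation*}
If $k=1$, then $o_{j_0}=0$ and we take $M=0$. If $k\ge2$, then $o_{j_0}\le C$ by (\ref{eq:step}), and we take $M=\lceil\log_2N\rceil$. In both cases (\ref{eq:key}) follows from $\eta(N)^q\ge\Lambda(N)/N$. \hfill$\blacksquare$

\end{document}
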